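# Pinning of neurons by numerical integration in the finite neuron method

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the energy that is actually minimized when a ReLU shallow neural network is trained for a second-order elliptic problem, namely, the Ritz energy evaluated by a quadrature rule. This energy converges to the exact one as the rule is refined, but we show that its local minimizers need not approach critical points of the exact energy. Instead, they fill open sets of nonlinear layers. For a one-dimensional problem with a monotone right-hand side and the trapezoidal rule, every mesh of nonadjacent quadrature points carries a strict local minimizer. In any dimension, we describe the limits of local minimizers by a cone condition on the numerical flux. For $n$ neurons and $N$ points in general position, this condition produces order $N^{dn}$ local minimizers. It also traps continuous descent paths for every convergent positive rule. For a smooth nondegenerate solution, it holds for all but a vanishing fraction of the neurons of a wide random network once the linear layer has been solved.

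## 1. Introduction

The finite neuron method [17] and the deep Ritz method [7] solve elliptic partial differential equations by minimizing an energy over neural networks. Their advantage over a fixed basis is that the neurons can adapt to the solution. Error estimates such as those in [17] concern global minimizers, while training algorithms look for local ones. The neuron-wise parallel subspace correction method (NPSC) of Park, Xu, and Xu [14] makes this explicit: it solves for the linear layer and then sends each neuron to a local minimum of its own subproblem. In [14], the energy is evaluated by a fixed quadrature rule. The Dirac terms that arise when the ReLU energy is differentiated with respect to the nonlinear layer are left out [14, Remark 5.1].

Several difficulties with this discretization are known. Minimizers of a discrete energy can overfit the quadrature points [15] and can be nonunique [9], and exact integration has recently been developed as an alternative [3]. Rowan [16] observed that automatic differentiation misses the Dirac terms and plotted rough sections of the discrete energy. The same kind of missing interface term appears in stochastic gradient estimation [10]. In regression, specially designed data can give a single neuron many local minima [2]. For smooth losses and large samples, however, nondegenerate critical points of the empirical and exact losses correspond to each other [13]. To our knowledge, the limits of local minimizers of the discrete ReLU energy have not been described.

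We therefore ask the following question: *if the quadrature rule is fine enough, is a local minimizer of the discrete energy close to a critical point of the exact energy?* The answer is no, even with bounded parameters and an arbitrarily small quadrature error. In one dimension, local minimality may say nothing at all about the mesh (Theorem 3.1). In general, stationarity of the exact energy is replaced by a condition that holds on open sets (Theorems 4.3 and 4.4). Randomly initialized neurons typically satisfy this condition before they have been trained (Theorems 5.1 and 5.2).

The reason is that the discrete energy is a sawtooth function of each neuron. Its slope is the derivative without the Dirac terms, and the Dirac terms reappear as jumps. For an accurate network, these two contributions nearly cancel, so each downhill slope ends at an upward jump. Pinning by small oscillations of an energy is a familiar idea in materials science and in lattice models of interfaces [1, 5], from which we borrow the term. Here, the strength of the pinning is the flux of the computed solution through the hyperplane of the neuron.

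The remaining sections are arranged as follows. Section 2 introduces the discrete energy and a test for local minimality. Section 3 treats one-dimensional problems. The pinning condition in general dimensions is analyzed in Section 4 and verified for random networks in Section 5. Section 6 contains concluding remarks.

## 2. Finite neuron method with numerical integration

In this section, we state the model problem and compute the slopes and jumps of its discrete energy.

### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$ be a bounded convex domain, and let $\alpha,f\in C(\overline\Omega)$ with $\alpha>0$. The solution $u$ of the homogeneous Neumann problem for $-\nabla\cdot(\alpha\nabla u)+u=f$ minimizes
$$
E(v)=\int_\Omega\Big(\tfrac12\alpha|\nabla v|^2+\tfrac12v^2-fv\Big)\,dx
$$
over $H^1(\Omega)$. Let $\mathcal P$ be the space of affine functions, with the maximum norm on $\overline\Omega$. With $\sigma(t)=\max\{0,t\}$, we consider networks
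$$
v=\ell+\sum_{i=1}^n a_i\sigma(p_i),\qquad \ell\in\mathcal P,\quad p_i(x)=\omega_i\cdot x+b_i,\quad|\omega_i|=1. \tag{2.1}
$$
We call $c=(\ell,a)$ the linear layer and $p=(p_i)_{i=1}^n$ the nonlinear layer, and we write $\theta=(c,p)$.

The term $\ell$ stands for $d+1$ linearly independent neurons that are positive on $\overline\Omega$; compare [14, Section 4.3]. The normalization of $\omega_i$ only removes a scaling invariance. Hence, local minimizers in the parameters (2.1) are also local minimizers in the parameters of [14].

A layer $p$ is *regular* if the hyperplanes $\{p_i=0\}$ are distinct and meet $\Omega$. We then set $\Gamma_i=\Omega\cap\{p_i=0\}$ and denote by $\Gamma_i^\circ$ the set of points of $\Gamma_i$ on no other hyperplane. Since $\nabla v$ jumps by $a_i\omega_i$ across $\Gamma_i^\circ$, the map $c\mapsto v$ is injective. Thus $E(\cdot,p)$ has a unique minimizer, the *Galerkin solution*, which depends continuously on $p$.

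We consider quadrature rules
$$
Q_Ng=\sum_{x\in X_N}\mu_xg(x)
$$
with $N$ points in $\overline\Omega$ and positive weights, such that $Q_Ng\to\int_\Omega g\,dx$ for all $g\in C(\overline\Omega)$. The convergence then extends to bounded functions that are continuous almost everywhere.

A *pattern* is an array $s=(s_{ix})$ of zeros and ones, indexed by neurons and quadrature points. It is *compatible* with $p$ if $s_{ix}=1$ whenever $p_i(x)>0$, and $s_{ix}=0$ whenever $p_i(x)<0$. Set
$$
v^s(x)=\ell(x)+\sum_ia_is_{ix}p_i(x),\qquad g^s(x)=\nabla\ell+\sum_ia_is_{ix}\omega_i,
$$
$$
L_x^s(\theta)=\tfrac12\alpha(x)|g^s(x)|^2+\tfrac12v^s(x)^2-f(x)v^s(x),\qquad E_N^s=\sum_{x\in X_N}\mu_xL_x^s .
$$
Each $E_N^s$ is a polynomial in $\theta$. The discrete energy is
$$
E_N(\theta)=\min\{E_N^s(\theta):s\text{ is compatible with }p\}. \tag{2.2}
$$

If no quadrature point lies on a hyperplane, then (2.2) is the usual quadrature of the energy. Otherwise, it selects $\sigma'(0)\in\{0,1\}$ so that $E_N$ is lower semicontinuous. This choice does not create the energy wells found below. Their minimum values are approached by parameters with no point on a hyperplane, so fixing $\sigma'(0)=0$ or $1$ affects only whether these values are attained.

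### 2.2. Slopes and jumps of the discrete energy

For a regular layer, we define the *residual* and the *flux* of the $i$th neuron by
$$
R_i(r)=\int_{\Omega\cap\{p_i>0\}}\big(\alpha\nabla v\cdot\nabla r+(v-f)r\big)\,dx,\qquad r\in\mathcal P,
$$
$$
\phi_i(y)=\alpha(y)\Big(\nabla\ell+\sum_{j\ne i}a_j\mathbf 1_{\{p_j(y)>0\}}\omega_j+\tfrac12a_i\omega_i\Big)\cdot\omega_i,\qquad y\in\Gamma_i^\circ .
$$
That is, $\phi_i$ is the mean of the two one-sided values of $\alpha\nabla v\cdot\omega_i$.

The energy density jumps by $a_i\phi_i$ across $\Gamma_i^\circ$. Replacing $p_i$ by $p_i+tr$ moves this interface by $tr(y)+O(t^2)$ toward the inactive side. Hence
$$
D_{p_i}E(\theta)[r]=a_i\Big(R_i(r)+\int_{\Gamma_i}\phi_i\,r\,dS\Big), \tag{2.3}
$$
where $dS$ is the counting measure if $d=1$. The surface integral is the Dirac term.

Let $R_i^s$ and $\phi_i^s(x)$, $x\in X_N$, be the discrete counterparts of $R_i$ and $\phi_i$. They are obtained by replacing the integral, the indicator functions, $v$, and $\nabla v$ with $Q_N$, $s$, $v^s$, and $g^s$, respectively. Direct calculation gives
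$$
\partial_{a_i}E_N^s=R_i^s(p_i),\qquad D_{p_i}E_N^s[r]=a_iR_i^s(r). \tag{2.4}
$$
Moreover, if $p_i(x)=0$, then
$$
\text{switching }s_{ix}\text{ from }0\text{ to }1\text{ changes }E_N^s\text{ by }\mu_xa_i\phi_i^s(x). \tag{2.5}
$$

Given a regular layer $\bar p$, let $\bar E(\theta)=\int_\Omega L_x^{\bar s}(\theta)\,dx$, where $\bar s_{ix}=\mathbf 1_{\{\bar p_i(x)>0\}}$. This is the energy with frozen activation regions. We define $\bar R_i$ in the same way. At $p=\bar p$, we have $\bar E=E$, $\bar R_i=R_i$, and $D_{p_i}\bar E=a_iR_i$.

**Lemma 2.1.** *As $N\to\infty$ and $p\to\bar p$, the coefficients of the polynomials $E_N^s$ and $R_i^s$ converge to those of $\bar E$ and $\bar R_i$, uniformly in the patterns $s$ compatible with $p$. In particular, $E_N^s(\cdot,p)$ is eventually strictly convex, and its minimizer converges to the Galerkin solution for $\bar p$.*

*Proof.* Each coefficient is a fixed linear combination of terms $Q_Ng$, $Q_N(s_ig)$, and $Q_N(s_is_jg)$ with continuous $g$. With $\bar s$ in place of $s$, these terms converge to the corresponding integrals. If $|p-\bar p|<\varepsilon$, then $s$ and $\bar s$ differ only in the strips $\{|\bar p_i|\le\varepsilon\}$. The total weight of these strips tends to their volume, which is $O(\varepsilon)$. The last assertion follows because $E(\cdot,\bar p)$ is a strictly convex quadratic function. ∎

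Thus $E_N\to E$ locally uniformly on the set of regular parameters. The next lemma reduces local minimality to a comparison of signs. We write $\delta_y(r)=r(y)$.

**Lemma 2.2.** *Let $I\subset\{1,\dots,n\}$. For $i\in I$, suppose that $\{p_i=0\}$ contains exactly $d$ quadrature points $z_{i1},\dots,z_{id}$, which are affinely independent and lie on no other hyperplane. Suppose that the remaining hyperplanes contain no quadrature points. Let $(c,s)$ minimize $E_N^s(c,p)$ over all $c$ and all compatible $s$, and assume that $E_N^s(\cdot,p)$ is strictly convex. Then there are unique numbers $\beta_{ik}$ such that*
$$
R_i^s=-\sum_{k=1}^d\beta_{ik}\delta_{z_{ik}},\qquad i\in I.
$$
*If $\beta_{ik}\phi_i^s(z_{ik})>0$ for all $i\in I$ and all $k$, then $\theta=(c,p)$ is a strict local minimizer of $E_N$ with respect to $(c,(p_i)_{i\in I})$, and $a_i\ne0$ for $i\in I$.*

*Proof.* By (2.4), we have $R_i^s(p_i)=0$. The functionals $\delta_{z_{ik}}$ form a basis of the annihilator of $p_i$ in $\mathcal P^*$, which gives the numbers $\beta_{ik}$.

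Suppose that $a_i=0$, and let $s'$ be obtained from $s$ by switching the entry at $(i,z_{i1})$. By (2.5), the identity
$$
E_N^{s'}(\cdot,p)-E_N^s(\cdot,p)=\pm\mu_{z_{i1}}a_i\phi_i^s(z_{i1})
$$
holds between functions of the linear layer. The right-hand side vanishes at $c$, so $c$ minimizes both functions on the left. Differentiating with respect to $a_i$ gives $\phi_i^s(z_{i1})=0$, a contradiction.

It follows that each switch at a point $z_{ik}$ changes the energy by a nonzero amount. These changes add up, because the points are distinct. Hence $s$ is the only compatible pattern that attains $E_N(\theta)$. Its entry at $(i,z_{ik})$ equals $1$ exactly when
$$
\chi_{ik}:=-\operatorname{sgn}\big(a_i\phi_i^s(z_{ik})\big)=1 .
$$

Let $\theta'=(c',p')$ be close to $\theta$, with $p_j'=p_j$ for $j\notin I$. Every pattern compatible with $p'$ is compatible with $p$. By continuity, each such pattern other than $s$ gives an energy greater than $E_N(\theta)$. If $s$ itself is compatible with $p'$, then
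$$
w_{ik}:=\chi_{ik}\,p_i'(z_{ik})\ge0 .
$$
The kernel of $r\mapsto(r(z_{ik}))_k$ is spanned by $p_i$ and is transversal to the cylinder $|\omega|=1$. Therefore, $(w_{ik})_k$ are local coordinates for $p_i'$. By (2.4) and the sign assumption, $\partial E_N^s/\partial w_{ik}=|a_i\beta_{ik}|>0$ at $\theta$. Consequently, for some $\kappa>0$,
$$
E_N^s(c',p')\ge E_N^s(c',p)+\kappa\sum_{i,k}w_{ik}.
$$
The right-hand side exceeds $E_N(\theta)$ unless $\theta'=\theta$. ∎

## 3. Local minimizers in one dimension

In this section, we show that local minimality can leave the mesh essentially arbitrary. The main result involves no limit in $N$ or $n$.

Let $\Omega=(0,1)$, and let $Q_N$ be the trapezoidal rule with points $x_j=jh$, $0\le j\le M$, where $h=1/M$ and $N=M+1$. We denote its weights by $\mu_j$. Since $\sigma(-p_i)=\sigma(p_i)-p_i$, we may take $p_i(x)=x-t_i$. We consider meshes of quadrature points such that
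$$
0=t_0<t_1<\dots<t_{n+1}=1,\qquad t_{k+1}-t_k\ge2h. \tag{3.1}
$$
There are $\binom{M-n-2}{n}$ such meshes. For fixed $n$, this is a fraction $1-O(h)$ of all choices of $n$ quadrature points.

The idea is to prove a maximum principle for the partial sums of the residual. It yields both signs needed in Lemma 2.2.

**Theorem 3.1.** *Let $\alpha\ge1$, and let $f$ be monotone and nonconstant. For every $n\ge1$ and every mesh (3.1), the function $E_N(\cdot,p)$ has a global minimizer. For each such minimizer $c$, the point $(c,p)$ is a strict local minimizer of $E_N$ with respect to all parameters.*

*Proof.* Changing the signs of $f$ and $v$ if necessary, we assume that $f$ is nondecreasing. Fix a compatible pattern $s$, and let $m_k$ be the slope of $v$ on $(t_k,t_{k+1})$. Then
$$
E_N^s=\frac12\sum_{k=0}^nA_km_k^2+Q_N\big(\tfrac12v^2-fv\big),
$$
where $A_k$ is the sum of $\mu_j\alpha(x_j)$ over the points that $s$ assigns to the $k$th cell. Counting only the interior points of the cell, we get
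$$
A_k\ge t_{k+1}-t_k-h\ge\tfrac12(t_{k+1}-t_k). \tag{3.2}
$$
Thus $E_N^s(\cdot,p)$ is a strictly convex quadratic function. Since there are finitely many patterns, $E_N(\cdot,p)$ attains its minimum.

Let $v$ minimize $E_N^s(\cdot,p)$, and set
$$
F_j=\sum_{l<j}\mu_l(v-f)(x_l),\qquad 0\le j\le M+1 .
$$
We have $F_0=0$, and testing with a constant gives $F_{M+1}=0$. Next, we test with a function whose derivative is the indicator function of the $k$th cell. Summation by parts gives
$$
A_km_k=h\sum_{j:\,[x_{j-1},x_j]\subset[t_k,t_{k+1}]}F_j. \tag{3.3}
$$
Write $F=(F_j)_{j=1}^M$. By (3.2) and (3.3), the slope of $v$ on $(x_{j-1},x_j)$ is $(TF)_j$, where $T$ is a nonnegative matrix with row sums at most $2$.

Put $\xi_0=0$, $\xi_{M+1}=1$, and $\xi_j=(j-\frac12)h$ for $1\le j\le M$. Then $\xi_{j+1}-\xi_j=\mu_j$, so the piecewise linear interpolant of the points $(\xi_j,F_j)$ has slope $(v-f)(x_j)$ on $(\xi_j,\xi_{j+1})$. At $\xi_j$, its slope jumps by $h(TF)_j-e_j$, where $e_j=f(x_j)-f(x_{j-1})\ge0$. With the Green matrix $G_{ij}=\min\{\xi_i,\xi_j\}-\xi_i\xi_j$, we obtain
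$$
F+SF=F^0,\qquad S=hGT,\qquad F^0=Ge .
$$

Let $\zeta_i=\min\{\xi_i,1-\xi_i\}$. The function $y\mapsto\min\{\xi_i,y\}-\xi_iy$ has integral $\xi_i(1-\xi_i)/2$, which the midpoint rule overestimates by $h^2/8$. Hence
$$
\sum_jS_{ij}\le2h\sum_jG_{ij}=\zeta_i-\zeta_i^2+\frac{h^2}4\le\zeta_i\le\frac12 . \tag{3.4}
$$
The second inequality is strict for $2\le i\le M-1$, where $\zeta_i>h/2$.

The vector $F^0$ consists of values of a concave function that is positive in $(0,1)$ and vanishes at the endpoints. Therefore $F_i^0\ge\zeta_i\max_jF_j^0$. By (3.4), the vector $F^0-SF^0$ is nonnegative, and its entries with $2\le i\le M-1$ are positive. Since $\|S\|_\infty\le\frac12$, we have
$$
F=\sum_{k=0}^\infty S^{2k}(F^0-SF^0),
$$
so $F$ has the same two properties. By (3.1) and (3.3), all slopes $m_k$ are positive.

Now consider a node $t_i=x_j$, so that $2\le j\le M-2$. We have
$$
\phi_i^s(t_i)=\tfrac12\alpha(t_i)(m_{i-1}+m_i)>0,\qquad \beta_{i1}=-R_i^s(1)\in\{F_j,F_{j+1}\}.
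$$
In particular, $\beta_{i1}>0$. This holds for every compatible $s$, so Lemma 2.2 applies to each minimizing pair $(c,s)$. ∎

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the linear finite element solution on any mesh with $n$ interior nodes is a limit of strict local minimizers of $E_N$ as $N\to\infty$. The energy-norm errors of these limits take every value strictly between the best error with $n$ nodes and the best error of an affine function.*

*Proof.* Round the nodes to quadrature points, and apply Theorem 3.1 and Lemma 2.1. For the second assertion, note that the Galerkin error is continuous on the connected set of meshes and never exceeds the best affine error. As $t_n\to0$, the Galerkin solutions remain bounded in $H^1(\Omega)$ and all their weak limits are affine. By weak lower semicontinuity, their errors tend to the best affine error. ∎

At each minimizer in Theorem 3.1, the linear layer is globally optimal and every neuron is at a strict local minimum of its own problem. Thus, the two goals of an NPSC epoch with a local solver are already met on every mesh (3.1), however poor that mesh is.

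## 4. Pinning of neurons

In this section, we identify the condition behind Theorem 3.1 for general data and in any dimension. For a regular layer and its Galerkin solution, let $\mathcal K_i\subset\mathcal P^*$ be the cone of finite sums
$$
\sum_k\lambda_k\phi_i(y_k)\delta_{y_k},\qquad\lambda_k\ge0,\quad y_k\in\Gamma_i^\circ .
$$

**Definition 4.1.** The $i$th neuron is *pinned* if $-R_i\in\mathcal K_i\setminus\{0\}$.

By (2.3), exact stationarity requires the residual to be balanced by the flux, integrated against the surface measure. Pinning allows an arbitrary positive discrete measure instead. For $d=1$, the equation $R_i(1)+\phi_i=0$ is replaced by the inequality $R_i(1)\phi_i<0$.

**Lemma 4.2.** *For a regular layer and its Galerkin solution, the following hold.*

1. *If the $i$th neuron is pinned, then there are affinely independent points $y_{i1},\dots,y_{id}\in\Gamma_i^\circ$ with $\phi_i(y_{ik})\ne0$, and numbers $\lambda_{ik}>0$, such that*
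$$
R_i=-\sum_{k=1}^d\lambda_{ik}\phi_i(y_{ik})\delta_{y_{ik}}. \tag{4.1}
$$
2. *A pinned neuron remains pinned for all nearby layers.*
3. *If $R_i\ne0$ and the neuron is not pinned, then some $r\in\mathcal P$ with $r\not\equiv0$ on $\Gamma_i$ satisfies $\phi_ir\le0$ on $\Gamma_i^\circ$ and $R_i(r)\le0$.*
4. *At a critical point of $E$, every neuron with $a_i\ne0$ and $R_i\ne0$ is pinned.*

*Proof.* Galerkin orthogonality gives $R_i(p_i)=0$. Thus $R_i$ and $\mathcal K_i$ lie in the dual of the $d$-dimensional space $\mathcal P/\mathbb Rp_i$.

For the first claim, Carathéodory's theorem for cones gives a representation with $m$ affinely independent points, $1\le m\le d$, and nonzero coefficients. If $m<d$, replace one of the points, $y$, by $y\pm\varepsilon e$, where $e$ is tangent to $\Gamma_i$ but not to the affine hull of the points. The functional $\delta_y$ is the mean of the two new evaluations, and $\phi_i$ has constant sign near $y$. Repeating this step gives (4.1).

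For the second claim, project the points $y_{ik}$ onto the perturbed hyperplane. The fluxes at these points and the coefficients of $R_i$ in the corresponding basis vary continuously, so their signs persist.

The third claim follows by separating $-R_i$ from the convex cone $\mathcal K_i$.

Finally, at a critical point, (2.3) gives $-R_i=\int_{\Gamma_i}\phi_i(y)\delta_y\,dS$. The mean of an integrable function with values in a finite-dimensional convex set belongs to that set. Hence $-R_i\in\mathcal K_i$. ∎

### 4.1. Limits of local minimizers

We say that $X_N$ is *in general position* if no hyperplane contains more than $d$ of its points. This always holds for $d=1$. It holds almost surely for Monte Carlo points, and any rule acquires it under an arbitrarily small perturbation of its points.

**Theorem 4.3.** *Let $\bar\theta$ consist of a regular layer $\bar p$ and its Galerkin solution, and let $I$ be a set of pinned neurons. Assume that the sets $X_N$ are in general position. Then every neighborhood $U$ of $\bar\theta$ contains, for all large $N$, a strict local minimizer of $E_N$ with respect to $(c,(p_i)_{i\in I})$. If $\max_x\mu_x=O(1/N)$, then $U$ contains at least $\kappa N^{d|I|}$ of them, where $\kappa>0$ is independent of $N$.*

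*Proof.* Take disjoint balls $B_{ik}\subset\Omega$ of radius $\varepsilon$ about the points $y_{ik}$ in (4.1). For large $N$, each ball contains quadrature points. Choose any $z_{ik}\in X_N\cap B_{ik}$. For $i\in I$, let $p_i$ be the normalized affine function near $\bar p_i$ that vanishes at $z_{i1},\dots,z_{id}$. For $j\notin I$, fix $p_j$ within $\varepsilon$ of $\bar p_j$ so that its hyperplane avoids $X_N$.

For small $\varepsilon$, the geometric assumptions of Lemma 2.2 hold. By Lemma 2.1, a minimizing pair $(c,s)$ exists for large $N$, and $E_N^s(\cdot,p)$ is strictly convex. Moreover, as $\varepsilon\to0$ and $N\to\infty$,
$$
(c,p)\to\bar\theta,\qquad\phi_i^s(z_{ik})\to\phi_i(y_{ik}),\qquad\beta_{ik}\to\lambda_{ik}\phi_i(y_{ik}),
$$
uniformly in all choices. Hence, for a fixed small $\varepsilon$ and all large $N$, we have $(c,p)\in U$ and the sign assumption of Lemma 2.2 holds.

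Different choices of the points $z_{ik}$ give different layers. Since the weight of $B_{ik}$ tends to its volume, the bound on $\mu_x$ implies that each ball contains at least a fixed multiple of $N$ points. This gives the count. ∎

The count has the same order as the total number of activation patterns of these neurons. Together with Lemma 4.2, the theorem applies to any regular critical point of $E$ with all $a_i$ and $R_i$ nonzero, including saddle points. Every nonlinear layer in a neighborhood of such a point is a limit of layers of strict local minimizers.

We next show that the cone condition is necessary, up to the boundary of the cone. A regular layer is *transversal* if any collection of its hyperplanes with a common point in $\overline\Omega$ has linearly independent normals and a common point in $\Omega$. Almost every regular layer is transversal.

**Theorem 4.4.** *Let local minimizers $\theta^N$ of $E_N$ converge, along a sequence $N\to\infty$, to $\bar\theta=(\bar c,\bar p)$ with $\bar p$ transversal. Then $\bar c$ is the Galerkin solution. Moreover, $-R_i\in\overline{\mathcal K_i}$ for every $i$ such that $\bar a_i\ne0$ and $\phi_i$ has no zero on $\Gamma_i^\circ$.*

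*Proof.* Let $s$ attain $E_N(\theta^N)$. Then $c^N$ is a local minimizer of $E_N^s(\cdot,p^N)$, so the first assertion follows from Lemma 2.1.

Suppose that $-R_i\notin\overline{\mathcal K_i}$. By strict separation, some $r\in\mathcal P$ satisfies $\phi_ir\le0$ on $\Gamma_i^\circ$ and $R_i(r)<0$. We define a sequence $r_N\to r$ according to two cases.

- Suppose that $\phi_i$ has one sign. After adding a small constant to $r$, we may assume that $r$ has no zero on $\overline{\Gamma_i}$. We set $r_N=r$.
- Suppose that $\phi_i$ takes both signs. Then so does $r$ on $\Gamma_i$. The zero set of $r$ in $\Gamma_i$ avoids $\Gamma_i^\circ$, because the sign of $\phi_i$ is locally constant there. This zero set therefore lies in some hyperplane $\{\bar p_j=0\}$ with $j\ne i$. After subtracting a multiple of $\bar p_i$, we have $r=\gamma\bar p_j$. We set $r_N=\gamma p_j^N$.

We claim that, for large $N$,
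$$
\phi_i^s(x)\,r_N(x)\le0\quad\text{for all }x\in X_N\text{ with }p_i^N(x)=0. \tag{4.2}
$$
Otherwise, there is a subsequence of violating points $x_N\to y\in\overline{\Gamma_i}$ along which $(s_{lx_N})_{l\ne i}$ is constant. By transversality and convexity, this activation pattern occurs for $\bar p$ at a point $y'\in\Gamma_i^\circ$ near $y$. For large $N$, the sign of $\phi_i^s(x_N)$ is that of $\phi_i(y')$. The sign of $r_N(x_N)$ is that of $r(y')$. This follows from continuity in the first case, and from the value of $s_{jx_N}$ in the second. Hence $\phi_i(y')r(y')>0$, a contradiction.

At the points in (4.2), reset $s_{ix}$ to $1$ if $a_i^Nr_N(x)>0$ and to $0$ if $a_i^Nr_N(x)<0$. By (2.5), this does not increase $E_N^s(\theta^N)$. The new pattern remains compatible when $p_i^N$ is replaced by $p_i^N+ta_i^Nr_N$ with small $t>0$. By (2.4) and Lemma 2.1, the derivative of its energy at $t=0$ is
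$$
(a_i^N)^2R_i^s(r_N)\to\bar a_i^2R_i(r)<0 .
$$
Rescaling the neuron to restore $|\omega_i|=1$ does not change the energy. This contradicts local minimality. ∎

### 4.2. Descent paths

We now drop the assumption of general position. In particular, the following result covers the Halton points used in [14].

An *$I$-descent path* is a pair $(\theta(\tau),s(\tau))$, defined on a compact time interval, with the following properties:

- The function $\theta$ is continuous, and $p_j$ is constant for $j\notin I$.
- The pattern $s(\tau)$ is compatible with $p(\tau)$. It switches finitely often, one entry at a time.
- The function $E_N^{s(\tau)}(\theta(\tau))$ is nonincreasing.

Such a path may move the linear layer and all neurons in $I$ simultaneously. Its hyperplanes may also pivot on quadrature points.

**Theorem 4.5.** *Let $\bar\theta$ consist of a regular layer and its Galerkin solution. Let $I$ be a set of pinned neurons with $\bar a_i\ne0$. For every $\rho>0$, there are $\varepsilon>0$ and $N_0$ such that, for $N\ge N_0$, every $I$-descent path that starts within $\varepsilon$ of $\bar\theta$ stays within $\rho$ of $\bar\theta$.*

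*Proof.* Below, $C$ and $\kappa$ denote positive constants that depend only on $\bar\theta$ and the data. We take $\rho$ small, then $\varepsilon<\rho^3$ small, and then $N$ large. Consider the box
$$
|c-\bar c|\le\rho,\qquad|p_i-\bar p_i|\le\rho^2\quad(i\in I).
$$
Suppose that a path starts at $(\theta^0,s^0)$ and reaches the boundary of this box. We stop it at the first such point, $\theta^1=(c^1,p^1)$.

*Step 1: the energy with the initial pattern increases.* Take a point $y=y_{ik}$ from (4.1), and let $\chi=-\operatorname{sgn}(\bar a_i\phi_i(y))$. Choose $x\in X_N$ within $\rho^3/2$ of $y+2\rho^3\chi\bar\omega_i$. Initially, $\chi p_i(x)>0$. Throughout the box, $a_i\phi_i^s(x)$ has sign $-\chi$. By (2.5), a first switch of $s_{ix}$ would increase the energy, so no switch occurs. Thus $\chi p_i^1(x)\ge0$, and
$$
w_{ik}:=\chi\,p_i^1(y)\ge-3\rho^3 .
$$
As in Lemma 2.2, the numbers $(w_{ik})_k$ are local coordinates for $p_i^1$. Hence (4.1) gives
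$$
\bar a_iR_i(p_i^1-\bar p_i)=\sum_k\lambda_{ik}|\bar a_i\phi_i(y_{ik})|\,w_{ik}\ge\kappa|p_i^1-\bar p_i|-C\rho^3 .
$$
Taylor expansion in $p$ and strict convexity in $c$ now yield
$$
\bar E(\theta^1)-\bar E(\bar\theta)\ge\kappa\sum_{i\in I}|p_i^1-\bar p_i|+\kappa|c^1-\bar c|^2-C\rho^3\ge\kappa\rho^2-C\rho^3 .
$$
By Lemma 2.1, we may assume that $|E_N^{s^0}-\bar E|\le\rho^3$ on the box. Setting $\Delta_x^0=L_x^{s^0}(\theta^1)-L_x^{s^0}(\theta^0)$, we obtain
$$
\sum_x\mu_x\Delta_x^0\ge\kappa\rho^2-C\rho^3,\qquad|\Delta_x^0|\le C\rho. \tag{4.3}
$$

*Step 2: the switches cannot compensate for this increase.* Let $\Delta_x$ be the total change of $L_x^{s(\tau)}(\theta(\tau))$ minus the sum of its jumps. The energy is nonincreasing between switches, so $\sum_x\mu_x\Delta_x\le0$. Each switch affects only one quadrature point, so every jump of $L_x^{s(\tau)}$ is nonpositive. We classify $x$ by the number of strips $\{|\bar p_j|\le\rho^2\}$ that contain it.

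- If $x$ lies in no strip, then $\Delta_x=\Delta_x^0$.
- If $x$ lies in exactly one strip, then only one entry at $x$ can switch. For each value of this entry, $L_x^s$ varies by $O(\rho)$ over the box. If the entry ends at its initial value, the total change is $O(\rho)$. Otherwise, the total change equals the first jump up to $O(\rho)$. In both cases, $\Delta_x\ge-C\rho$. These points have total weight at most $C\rho^2$.
- If $x$ lies in two or more strips, then $\Delta_x\ge-C$. Since the hyperplanes are distinct, these points have total weight at most $C\rho^4$.

Combining these estimates with (4.3), we get
$$
0\ge\sum_x\mu_x\Delta_x\ge\kappa\rho^2-C\rho^3,
$$
which is false for small $\rho$. ∎

*Remark 4.6.* Pinning is caused by the gradient term alone. Suppose that $\int_\Omega\alpha|\nabla v|^2dx$ is evaluated exactly and $Q_N$ is used for the other terms. By the calculation behind (2.3), the exact term is continuously differentiable near a regular layer. The one-sided derivatives of the remaining terms are derivatives of polynomials with compatible patterns, and they converge to the exact derivatives as in Lemma 2.1. Hence every regular limit of local minimizers is then a critical point of $E$.

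## 5. Randomly initialized networks

In this section, we show that pinning is typical after the first solve of the linear layer.

### 5.1. Problems in any dimension

Let $p_1,p_2,\dots$ be independent with a common law $\pi$ on the normalized affine functions whose hyperplanes meet $\Omega$. We assume that the density of $\pi$ with respect to $d\omega\,db$ is bounded above and away from zero. The Gaussian initialization in [14] has this property, after normalization and conditioning on the hyperplane meeting $\Omega$. Let $v_n$ be the Galerkin solution for $(p_1,\dots,p_n)$, which is almost surely a regular layer.

For such a function $p$, with normal $\omega$ and $\Gamma=\Omega\cap\{p=0\}$, let $\phi^*=\alpha\nabla u\cdot\omega$ be the exact flux. If $u\in C^1(\overline\Omega)$, we test the equation with $r\min\{1,\sigma(p)/\varepsilon\}$ and let $\varepsilon\to0$. This gives
$$
R_p^*(r):=\int_{\Omega\cap\{p>0\}}\big(\alpha\nabla u\cdot\nabla r+(u-f)r\big)\,dx=-\int_\Gamma\phi^*r\,dS. \tag{5.1}
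$$
Thus, the exact solution balances residual and flux on every hyperplane. To transfer this property to $v_n$, we need to control the trace of $\nabla v_n$ on a hyperplane. An $H^1$-error of order $o(n^{-1/2})$ is just enough for this purpose.

**Theorem 5.1.** *Assume that $u$ extends to a function in $C_c^{d+3}(\mathbb R^d)$ and that $R_p^*\ne0$ for $\pi$-almost every $p$. Then the fraction of pinned neurons of $v_n$ tends to $1$ in probability as $n\to\infty$.*

*Proof.* By symmetry, it suffices to show that the first neuron is pinned with probability tending to $1$. By Lemma A.1, there are numbers $\varepsilon_n>0$ such that
$$
n\varepsilon_n\to0,\qquad\varepsilon_n^{-1}\|u-v_n\|_{H^1}^2\to0\quad\text{in probability}. \tag{5.2}
$$

Call $y\in\Gamma_1$ *good* if the segment $y+[-\varepsilon_n,\varepsilon_n]\omega_1$ lies in $\Omega$ and meets no other hyperplane. Given $p_1$, each other hyperplane meets this segment with probability $O(\varepsilon_n)$. By Fubini's theorem and (5.2), the measure of the set of points that are not good tends to zero in probability.

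At a good point, $\nabla v_n$ is constant on each half of the segment. Since $\nabla u$ is Lipschitz continuous,
$$
|\phi_1(y)-\phi^*(y)|^2\le\frac C{\varepsilon_n}\int_{-\varepsilon_n}^{\varepsilon_n}|\nabla(v_n-u)(y+t\omega_1)|^2\,dt+C\varepsilon_n^2 .
$$
We integrate over the good points and use (5.2). It follows that every subsequence has a further subsequence along which, almost surely, $\phi_1\to\phi^*$ in measure on $\Gamma_1$ and $R_1\to R_{p_1}^*\ne0$.

Fix such an outcome, and suppose that the first neuron fails to be pinned infinitely often along this subsequence. Lemma 4.2 gives functions $r_n$ with $\phi_1r_n\le0$ on $\Gamma_1^\circ$ and $R_1(r_n)\le0$. After adding multiples of $p_1$ and rescaling, we may assume that $\omega_1\cdot\nabla r_n=0$ and $|r_n|=1$. A limit point $r$ is nonzero almost everywhere on $\Gamma_1$ and satisfies
$$
\phi^*r\le0\ \text{ a.e. on }\Gamma_1,\qquad\int_{\Gamma_1}\phi^*r\,dS=-R_{p_1}^*(r)\ge0 .
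$$
Hence $\phi^*=0$ almost everywhere on $\Gamma_1$, which contradicts $R_{p_1}^*\ne0$.

Thus the indicator of failure tends to zero almost surely along the subsequence. Dominated convergence completes the proof. ∎

The assumptions hold for all four elliptic examples in [14]. In one dimension, the condition on $R_p^*$ says that $u'\ne0$ almost everywhere. In two dimensions, $u=\cos\pi x_1\cos\pi x_2$ and $\alpha$ is analytic. Among the chords joining two given sides of the square, (5.1) depends analytically on the endpoints, so one chord with $R_p^*\ne0$ suffices in each class. For adjacent sides, take a short chord perpendicular to the diagonal, on which the flux has one sign. For opposite sides, take the midline, on which the flux changes sign exactly once.

### 5.2. One-dimensional problems

In one dimension, we can compute the limiting probability that the entire initial layer is pinned. On this event, Theorem 4.3 gives local minimizers with respect to all parameters. No monotonicity of $f$ is needed.

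**Theorem 5.2.** *Let $\Omega=(0,1)$ and $\alpha\in C^1[0,1]$. Assume that all zeros of $u'$ in $[0,1]$ are simple and that $z$ of them lie in $(0,1)$. If the $n$ nodes are independent with a common continuous positive density on $[0,1]$, then*
$$
\lim_{n\to\infty}\mathbb P(\text{all neurons are pinned})=(3/4)^z .
$$

*Proof.* Reversing the orientation of a neuron changes the signs of both $R_i$ and $\phi_i$, so we take $\omega_i=1$. Set $F(t)=\int_0^t(v_n-f)\,dx$. As in (3.3), the Galerkin equations give $F(0)=F(1)=0$, and the slope of $v_n$ on a cell $J$ is $\int_JF\,dx\big/\int_J\alpha\,dx$. Since $R_i(1)=-F(t_i)$, a node is pinned exactly when $F(t_i)$ and the sum of the two adjacent slopes have the same nonzero sign.

With probability tending to $1$, the largest cell has length $H\le Cn^{-1}\log n$. The standard finite element estimates [6] read
$$
\|u-v_n\|_{H^1}\le CH,\qquad\|u-v_n\|_{L^2}\le CH^2 .
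$$
Since $F(t)-\alpha(t)u'(t)=\int_0^t(v_n-u)\,dx$, we have $F\to\alpha u'$ in $C^1[0,1]$ and $\|F-\alpha u'\|_{L^\infty}=o(1/n)$. Hence $F$ has exactly $z$ interior zeros, each within $o(1/n)$ of a zero $x_*$ of $u'$. Only the endpoints of the cells containing these zeros can fail to be pinned.

Write the four nodes around $x_*$ as
$$
x_*-\frac{A+A'}n,\qquad x_*-\frac An,\qquad x_*+\frac Bn,\qquad x_*+\frac{B+B'}n .
$$
By the Poisson limit for independent samples, $A,A',B,B'$ converge in law to independent exponential variables with a common rate. The limits at different zeros are independent.

On these three cells, $F(t)=\gamma(t-x_*)+o(1/n)$ with $\gamma\ne0$, and $\alpha=\alpha(x_*)+o(1)$, in probability. To leading order, the slopes on the middle and right cells are $\gamma/(2n\alpha(x_*))$ times $B-A$ and $2B+B'$, respectively. Up to events of vanishing probability, the right endpoint of the middle cell therefore fails to be pinned exactly when $A>3B+B'$. This event has limiting probability $\frac14\cdot\frac12=\frac18$.

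The corresponding event for the left endpoint is $B>3A+A'$, and the two events are disjoint. Each interior zero thus contributes a factor $3/4$. ∎

Theorem 5.2 also provides fully pinned layers in every dimension. On $(0,1)^d$, take data depending only on $x_1$ and hyperplanes $x_1=t_i$ from a fully pinned mesh. The Galerkin solution is the one-dimensional one, and $R_i=-F(t_i)\delta_{y_i}$, where $y_i$ is the center of $\Gamma_i$. Hence all neurons are pinned. By Lemma 4.2, this remains true on an open set of layers.

## 6. Conclusion

In this paper, we showed that refining a quadrature rule does not restore the local minimizers of the finite neuron method with ReLU activation. Stationarity in the nonlinear layer is replaced by a cone condition on the flux, which holds on open sets and is typical for random neurons. For second-order problems, reaching a local minimum of the discrete energy is therefore no evidence that the neurons have adapted to the solution. Exact integration of the gradient term removes this effect.

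### 6.1. Limitations and future directions

The barriers found here have the size of a quadrature weight. Algorithms with finite steps, including the Levenberg–Marquardt and backtracking steps of [14], can jump over them. Our results concern local minimizers and continuous descent, and they do not predict the iterates of those algorithms.

For $d\ge2$, Theorem 4.3 assumes general position, which we have not verified for Halton points. Theorem 5.1 leaves $o(n)$ neurons undecided, and their nonlinear parameters are held fixed when it is combined with Section 4. Finally, Section 4 lets $N\to\infty$ with $n$ fixed. A version of Theorem 3.1 in higher dimensions, with an explicit relation between $N$ and $n$, remains open.

## Appendix A. Approximation by random neurons

In this appendix, we prove the estimate used in Theorem 5.1. The proof combines a Fourier representation in the style of Barron [4] with the stratified sampling idea of Makovoz [12]. Sharper rates for random neurons can be found in [11].

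**Lemma A.1.** *If $u$ extends to a function in $C_c^{d+3}(\mathbb R^d)$, then $n\|u-v_n\|_{H^1}^2\to0$ in probability.*

*Proof.* The Fourier transform of the extension is $O((1+|\xi|)^{-d-3})$. Fourier inversion in polar coordinates gives
$$
u(x)=\int_{\mathbb S^{d-1}}U_\omega(\omega\cdot x)\,d\omega,
$$
where the real functions $U_\omega$ are uniformly bounded in $C^2(\mathbb R)$. Apply Taylor's formula with integral remainder to $U_\omega$ at $\min_{x\in\overline\Omega}\omega\cdot x$. Since the density of $\pi$ is bounded away from zero, we obtain
$$
u=\ell_0+\int\Psi(p)\,d\pi(p),\qquad\Psi(p)=\gamma(p)\sigma(p)\in H^1(\Omega),
$$
with $\ell_0\in\mathcal P$ and a bounded measurable function $\gamma$.

Let $\varepsilon>0$. Simple functions are dense in $L^2(\pi;H^1(\Omega))$. Hence there is a finite partition into sets $D_k$ of positive measure such that $\sum_k\pi(D_k)V_k\le\varepsilon$, where $V_k$ is the conditional variance of $\Psi$ on $D_k$.

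Let $n_k$ be the number of samples in $D_k$. With probability tending to $1$, we have $n_k\ge n\pi(D_k)/2$ for all $k$. On this event, set
$$
w=\ell_0+\sum_k\frac{\pi(D_k)}{n_k}\sum_{i\le n:\,p_i\in D_k}\Psi(p_i).
$$
Conditionally on the assignment of the samples to the sets $D_k$, the function $w$ has mean $u$ and
$$
\mathbb E\|u-w\|_{H^1}^2=\sum_k\frac{\pi(D_k)^2V_k}{n_k}\le\frac{2\varepsilon}n .
$$
The function $w$ belongs to the Galerkin space, so Céa's lemma gives $\|u-v_n\|_{H^1}\le C\|u-w\|_{H^1}$. Since $\varepsilon$ is arbitrary, Markov's inequality completes the proof. ∎
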